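\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}

\title{Rounding via Flexible Dual Optimal Inequalities and\\ the Approximation Threshold of Entity Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how well the set-packing formulation of entity resolution can be approximated. Records are grouped so as to maximize the total weight of the pairs inside groups, where weights have arbitrary signs. We prove that when groups have at most $k$ records, the worst-case integrality gap of the set-packing linear program (LP) is $(\alpha+o(1))\ln k$, where $\alpha=\min_{s>0}2(e^s-1)/s^2=3.088\ldots$. The same expression is the approximation threshold. If blocking leaves each record a neighborhood of size at most $\Delta$, then deterministic rounding of the LP achieves ratio $(\alpha+o(1))\ln\Delta$, in polynomial time for fixed $\Delta$, while ratio $(\alpha-\epsilon)\ln \Delta$ is NP-hard for all large $\Delta$. Earlier guarantees were linear in $k$ or $\Delta$. Our algorithm uses flexible dual optimal inequalities, which were introduced to accelerate column generation. We show that the logarithm of their relative size bounds the integrality gap, and we construct new inequalities of this kind whose size is essentially optimal.
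\end{abstract}

\section{Introduction}

In this paper we study the quality of the linear programming approach to entity resolution, the task of deciding which records in a dataset describe the same real-world entity.

\subsubsection*{The Problem Setup}
We are given $n$ records, called observations. A blocking step rules out most pairs of observations, and a classifier gives each remaining pair a positive or negative weight. We seek disjoint groups, called hypotheses, that contain no blocked pair and maximize the total weight inside groups. We call this total the \emph{gain}. If a pair matches with probability $p$ and has weight $2p-1$, the gain is the expected number of pairwise errors saved compared with merging nothing. Without blocking, this problem is known as clique partitioning \citep{gw}, and as coalition structure generation in weighted graph games \citep{dp,bkkz}.

We write $k$ for the largest size of a feasible hypothesis. We write $\Delta$ for the largest size of a neighborhood, meaning an observation together with those not blocked from it. Thus $k\le\Delta\le n$.

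\subsubsection*{Traditional Approaches}
The gain has the same optimizers as correlation clustering \citep{bbc}. The objectives differ by an additive constant, so approximation guarantees do not transfer. In general the gain is hard to approximate within $n^{1-\epsilon}$ \citep{bkkz,bullinger}. Under a bound on degree or group size, the best guarantees known to us come from matchings. \citet{bkkz} obtain ratio $\Delta+1$, for which it suffices to bound the number of positive pairs at each observation. A maximum weight matching has ratio at most $k$; see \citet{levinger} for algorithms for groups of bounded size. The edge relaxation with cycle and odd wheel inequalities has a gap linear in $\Delta$ (see the Appendix).

\subsubsection*{Entity Resolution as Set Packing}
\citet{lwsy} formulate entity resolution as minimum weight set packing (MWSP), with the negated gain as objective, and solve its LP relaxation by column generation (CG). They rely on the empirical tightness of this relaxation. They prove that it implies the cycle and odd wheel inequalities, but give no bound on its distance from the integer optimum.

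The general theory of set packing gives little reason to expect a good bound. With sets of size $k$ the integrality gap can reach $k-1+1/k$ \citep{fks}, and approximation within $\Omega(k/\log k)$ is NP-hard \citep{hss}. We show that pairwise costs behave exponentially better.

\subsubsection*{Rounding using Flexible DOIs}
To accelerate CG, \citet{lwsy} introduce flexible dual optimal inequalities (F-DOIs), building on the dual optimal inequalities of \citet{benamor}. An F-DOI gives each member of a hypothesis a penalty that pays for its removal. We show that these penalties also control rounding. If the penalties of each hypothesis sum to at most $\kappa$ times its gain, then rounding loses a factor of only $O(\log\kappa)$.

\subsubsection*{Core Contribution}
Define
\begin{equation}\label{eq:alpha}
\alpha=\min_{s>0}\frac{2(e^s-1)}{s^2}=3.088\ldots,
\end{equation}
and from now on let $s=1.593\ldots$ denote the minimizer. Let $\OPT$ be the optimal gain and $\LP$ the value of the set-packing relaxation.

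\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[\textbf{(1)}] \textbf{Rounding.} Let $k\ge3$. A deterministic polynomial time algorithm converts any feasible LP solution into a packing, losing a factor of at most $\alpha\ln k+O(\ln\ln k)$ in gain.
\item[\textbf{(2)}] \textbf{Integrality gap.} For every $\epsilon>0$ and all sufficiently large $n$, some instance with at most $n$ observations has $\LP\ge(\alpha-\epsilon)\ln n\cdot\OPT>0$.
\item[\textbf{(3)}] \textbf{Hardness.} For every $\epsilon>0$ and every sufficiently large constant $\Delta$, it is NP-hard to approximate $\OPT$ within $(\alpha-\epsilon)\ln\Delta$ on instances whose neighborhoods have size at most $\Delta$.
\end{enumerate}
\end{theorem}

Since $k\le\Delta\le n$, parts (1) and (2) determine the asymptotic gap in each of the three parameters. For fixed $k$ or $\Delta$ the LP is solvable in polynomial time, so parts (1) and (3) determine the approximation threshold. In particular, unless P $=$ NP, no efficiently solvable strengthening of the LP improves the leading constant.

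\subsubsection*{Paper Organization}
Section~\ref{sec:prelim} reviews the relaxation and F-DOIs. Section~\ref{sec:round} gives the rounding algorithm. Section~\ref{sec:app} constructs penalties for entity resolution and proves part (1). Section~\ref{sec:lower} proves parts (2) and (3). Section~\ref{sec:conc} concludes, and the Appendix compares the LP with edge relaxations.

\section{Preliminaries}\label{sec:prelim}

This section fixes notation, mostly following \citet{lwsy}. Section~\ref{sec:ilp} states the formulation, and Section~\ref{sec:fdoi} recalls F-DOIs and related techniques. We negate costs throughout so that ratios compare nonnegative numbers.

\subsection{The Set-Packing Formulation}\label{sec:ilp}

\paragraph{Observations} Let $\cD$ be the set of observations. Each unordered pair $\{d,d'\}$ is either blocked or has a rational weight $w_{dd'}$. In the notation of \citet{lwsy}, $w_{dd'}=-2\theta_{dd'}$, and blocked pairs have $\theta_{dd'}=\infty$.

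\paragraph{Hypotheses} Let $\cG$ be the family of subsets of $\cD$ with no blocked pair. Our upper bounds use only that $\cG$ is closed under taking subsets, so one may also impose a limit on size. The gain of $g\in\cG$ is
\[
v(g)=\sum_{\{d,d'\}\subseteq g}w_{dd'}.
\]
A packing is a collection of disjoint hypotheses, and $\OPT$ is the largest total gain of a packing. Write $v(\gamma)=\sum_g v(g)\gamma_g$, with the sum over nonempty hypotheses. The relaxation and its dual are
\begin{align}
\LP&=\max\Big\{v(\gamma):\ \gamma\ge0,\ \sum_{g\ni d}\gamma_g\le1\ \ \forall d\in\cD\Big\}\label{eq:lp}\\
&=\min\Big\{\sum_{d\in\cD}y_d:\ y\ge0,\ \sum_{d\in g}y_d\ge v(g)\ \ \forall g\in\cG\Big\}.\label{eq:dual}
\end{align}
A solution $\gamma$ is always given as the list of its nonzero entries.

There are at most $\min(n2^\Delta,n^k)$ nonempty hypotheses. Hence Eq~\ref{eq:lp} is solvable in polynomial time when $\Delta=O(\log n)$ or $k=O(1)$. The $n^{1-\epsilon}$ hardness quoted above shows that, unless P $=$ NP, any algorithm with ratio $O(\log\Delta)$ needs time superpolynomial in $\Delta$.

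\subsection{Flexible Dual Optimal Inequalities}\label{sec:fdoi}

CG solves Eq~\ref{eq:dual} over a growing subfamily $\hat\cG\subseteq\cG$. \citet{lwsy} attach to each $g\in\hat\cG$ penalties $\Xi_{dg}\ge0$ for $d\in g$. Apart from a tiny positive margin, which we omit, their requirement is
\begin{equation}\label{eq:old}
v(g\setminus T)\ge v(g)-\sum_{d\in T}\Xi_{dg}\qquad\forall T\subseteq g.
\end{equation}
Their restricted dual cuts the price $y_d$ into layers at the values $\Xi_{dg}$, and hypothesis $g$ counts only the layers below $\Xi_{dg}$. It is optimal to fill the lowest layers first. The restricted dual therefore amounts to minimizing $\sum_dy_d$ over $y\ge0$ subject to
\begin{equation}\label{eq:fdoi}
\sum_{d\in g}\min(y_d,\Xi_{dg})\ge v(g)\qquad\forall g\in\hat\cG.
\end{equation}
\citet{haghani} adapt the construction to set covering.

\subsubsection*{Related Approaches}
We now relate our methods to earlier ones.

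\smallskip\noindent\textit{Cluster LPs:} One variable per cluster is a classical formulation \citep{mt}. Its approximation properties have been studied for the disagreement objective \citep{cao,gss}. A standard tool there is the rounding of \citet{kt}, which joins a pair of LP value $f$ with probability $f/(2-f)$. This preserves half of the gain when all weights are nonnegative. With mixed signs the nonlinearity can destroy the gain, which may be a small difference between large sums.

\smallskip\noindent\textit{Quadratic programs:} Logarithmic bounds are known for semidefinite relaxations of quadratic forms over the cube \citep{nrt,cw,ammn}. \citet{bullinger} use them to approximate the gain within $O(\log n)$ when the sum of all weights is nonnegative. A single blocked pair violates that assumption.

\smallskip\noindent\textit{Packing and covering:} The first stage of our rounding is sampling with alteration \citep{bkns}, derandomized by a pessimistic estimator \citep{raghavan}. Our hardness reduction follows the scheme of \citet{feige}, which attaches a fixed set system to a Label Cover instance. The set system and its encoding by pairwise weights are specific to our problem.

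\section{Rounding via Flexible Dual Optimal Inequalities}\label{sec:round}

In Section~\ref{sec:discard} we weaken Eq~\ref{eq:old}, which permits smaller penalties. In Section~\ref{sec:alg} we use penalties to round LP solutions.

\subsection{F-DOIs with Discarding}\label{sec:discard}

If removing observations makes the gain of a hypothesis negative, we can discard what remains. Accordingly, we call penalties $\Xi_{dg}\ge0$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\max\{v(g\setminus T),0\}\ge v(g)-\sum_{d\in T}\Xi_{dg}\qquad\forall T\subseteq g.
\end{equation}
We call them \emph{$\kappa$-admissible} if in addition $\sum_{d\in g}\Xi_{dg}\le\kappa\, v(g)$. Penalties satisfying Eq~\ref{eq:old} are admissible. The weaker condition still yields valid inequalities for CG.

\begin{claim}
If the penalties are admissible, every feasible solution of Eq~\ref{eq:dual} satisfies Eq~\ref{eq:fdoi}.
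\end{claim}
\begin{proof}
Let $T=\{d\in g:y_d>\Xi_{dg}\}$. Feasibility gives $\sum_{d\in g\setminus T}y_d\ge\max\{v(g\setminus T),0\}$. Add $\sum_{d\in T}\Xi_{dg}$ to both sides and apply Eq~\ref{eq:adm}.
\end{proof}

\subsection{The Rounding Algorithm}\label{sec:alg}

Suppose that each observation lies in at most $m$ selected hypotheses and joins each of them with probability exactly $1/m$. Then every pair inside a selected hypothesis survives with probability exactly $1/m^2$. Positive and negative weights are scaled alike, so their cancellation does no harm. Alg~\ref{alg:round} reaches this situation by sampling hypotheses and removing the observations that are covered too often. The penalties pay for these removals. For $\kappa\ge3$ we use the parameters
\[
p=\frac{s}{2(e^s-1)}=0.203\ldots,\qquad m=\Big\lceil\frac2s\ln\big(\kappa(1+\ln\kappa)\big)\Big\rceil .
\]

\begin{algorithm}[ht]
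\caption{Rounding a feasible solution $\gamma$ of Eq~\ref{eq:lp}}\label{alg:round}
\begin{algorithmic}[1]
\State Make $m$ copies of each $g$ with $\gamma_g>0$. Select each copy independently with probability $p\gamma_g$.
\State Remove from all selected copies every observation that lies in more than $m$ of them.
\State Discard the copies whose gain is now negative.
\State Independently for each observation, assign it to at most one remaining copy that contains it, choosing each such copy with probability exactly $1/m$.
\State Return, for each remaining copy, the set of observations assigned to it.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:round}
Let $\kappa\ge3$. Let $\gamma$ be feasible for Eq~\ref{eq:lp}, with $\kappa$-admissible penalties given for each hypothesis in its support. In deterministic polynomial time one can find a packing of gain at least
\[
\frac{v(\gamma)}{2\alpha\ln\kappa+O(\ln\ln\kappa)}.
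\]
\end{proposition}
\begin{proof}
Alg~\ref{alg:round} returns disjoint subsets of hypotheses, which form a packing. For a copy $c$, let $g_c$ be its hypothesis and let $X_c$ indicate that it is selected. For $d\in g_c$, let $L_{dc}$ count the selected copies other than $c$ that contain $d$.

If $c$ is selected, line 2 removes $d$ from it exactly when $L_{dc}\ge m$. The indicator of this event is at most $e^{s(L_{dc}-m)}$. By Eq~\ref{eq:adm}, the total gain of the copies that remain after line 3 is at least
\[
\Phi(X)=\sum_cX_c\Big(v(g_c)-\sum_{d\in g_c}\Xi_{dg_c}\,e^{s(L_{dc}-m)}\Big).
\]
The variable $L_{dc}$ is independent of $X_c$, and feasibility of $\gamma$ gives
\[
\E\, e^{sL_{dc}}\le\prod_{g\ni d}\big(1+p\gamma_g(e^s-1)\big)^m\le e^{pm(e^s-1)}=e^{sm/2}.
\]
Using $\sum_d\Xi_{dg}\le\kappa v(g)$ and the choice of $m$, we obtain
\[
\E\,\Phi\ge pm\big(1-\kappa e^{-sm/2}\big)v(\gamma)\ge pm\,\frac{\ln\kappa}{1+\ln\kappa}\,v(\gamma).
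\]
Line 4 multiplies the gain of each remaining copy by exactly $1/m^2$ in expectation. Since $2/(sp)=2\alpha$, the overall loss is at most
\[
\frac mp\Big(1+\frac1{\ln\kappa}\Big)=2\alpha\ln\kappa+O(\ln\ln\kappa).
\]

It remains to remove the randomness. The function $\Phi$ is a sum of polynomially many products of independent factors, so its conditional expectations can be computed. Fix the $X_c$ one at a time without decreasing the conditional expectation of $\Phi$. The gain after line 4 is a sum of terms that each depend on two observations, so the choices in line 4 can be fixed in the same way. For exact arithmetic, replace $p$ and $e^s$ by rationals within a small constant times $1/m^2$ of them. This changes the ratio by $O(1)$.
\end{proof}

The proposition does not require $\gamma$ to be optimal. It therefore also applies when CG is stopped early or uses heuristic pricing.

\section{Application: Entity Resolution}\label{sec:app}

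We now construct small admissible penalties. Section~\ref{sec:xi} obtains $\kappa=O(\sqrt k)$ for arbitrary weights. Section~\ref{sec:chi} gives a bound that does not depend on the size of hypotheses. Section~\ref{sec:example} illustrates the value of discarding.

For $d\in g$ write $\deg_g(d)=\sum_{d'\in g\setminus\{d\}}w_{dd'}$. We use the identities
\begin{equation}\label{eq:remove}
\sum_{d\in g}\deg_g(d)=2v(g),\qquad v(g\setminus T)=v(g)-\sum_{d\in T}\deg_g(d)+v(T)\quad\forall T\subseteq g.
\end{equation}

\subsection{Computing $\Xi_{dg}$ for Entity Resolution}\label{sec:xi}

\begin{proposition}\label{prop:xi}
From any feasible $\gamma$ one can compute, in deterministic polynomial time, a feasible $\gamma'$ with $v(\gamma')\ge v(\gamma)$, together with $(3\sqrt k+2)$-admissible penalties for each hypothesis in its support.
\end{proposition}
\begin{proof}
Given $g$, build a matching by scanning its pairs in decreasing order of $|w_{dd'}|$ and keeping each pair disjoint from those already kept. Let $\mu_d$ be the absolute weight of the matched pair containing $d$, or $0$ if $d$ is unmatched. Every pair is kept or meets an earlier kept pair, so
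\begin{equation}\label{eq:mu}
|w_{dd'}|\le\mu_d+\mu_{d'}\qquad\forall\{d,d'\}\subseteq g.
\end{equation}
Call $g$ \emph{cohesive} if $\deg_g(d)\ge0$ for all $d\in g$ and $\sum_d\mu_d\le2v(g)$.

\emph{Splitting.} We first show that a hypothesis that is not cohesive can be split into two parts of larger total gain. If $\deg_g(d)<0$, we split off $\{d\}$.

Suppose instead that $\sum_d\mu_d>2v(g)$. Choose uniform signs $x_d\in\{-1,1\}$, independently for distinct matched pairs and unmatched observations, such that $w_{dd'}x_dx_{d'}=|w_{dd'}|$ on each matched pair. Then
\[
\E\sum_{\{d,d'\}\subseteq g}w_{dd'}x_dx_{d'}=\frac12\sum_d\mu_d>v(g).
\]
By conditional expectations we find signs for which the sum exceeds $v(g)$. If $g^+$ and $g^-$ are the two sign classes, then
\begin{equation}\label{eq:signs}
\sum_{\{d,d'\}\subseteq g}w_{dd'}x_dx_{d'}=2\big(v(g^+)+v(g^-)\big)-v(g).
\end{equation}
Hence $v(g^+)+v(g^-)>v(g)$, and in particular both classes are nonempty.

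Singletons are cohesive, so fewer than $k$ splits partition any hypothesis into cohesive parts. Transfer the weight $\gamma_g$ from $g$ to each of its parts. The result $\gamma'$ is feasible and has $v(\gamma')\ge v(\gamma)$.

\emph{Penalties.} Let $g$ be cohesive, so that $v(g)\ge0$. With $\tau=\lceil\sqrt k\rceil$, define
\begin{equation}\label{eq:xi}
\Xi_{dg}=\deg_g(d)+(\tau-1)\mu_d+\frac{v(g)}{\tau}.
\end{equation}
If $|T|\le\tau$, Eq~\ref{eq:mu} gives $v(T)\ge-(\tau-1)\sum_{d\in T}\mu_d$, and Eq~\ref{eq:adm} follows from Eq~\ref{eq:remove}. If $|T|>\tau$, then $\sum_{d\in T}\Xi_{dg}\ge v(g)$, so the right side of Eq~\ref{eq:adm} is at most zero. Finally,
\[
\sum_{d\in g}\Xi_{dg}\le\Big(2+2(\tau-1)+\frac k\tau\Big)v(g)\le(3\sqrt k+2)\,v(g).\qedhere
\]
\end{proof}

Applying Proposition~\ref{prop:round} to $\gamma'$ with $\kappa=3\sqrt k+2$ proves Theorem~\ref{thm:main}(1).

\subsection{Penalties for Sparse Weights}\label{sec:chi}

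Large hypotheses can also have small penalties. The next result is not needed for Theorem~\ref{thm:main}. It uses the following theorem of \citet{ammn}. There is an absolute constant $C$ such that, for any weights on the edges of a $\chi$-colorable graph with $\chi\ge2$, the maximum of $\sum w_{dd'}\langle x_d,x_{d'}\rangle$ over unit vectors is at most $C\ln\chi$ times its maximum over signs.

\begin{proposition}\label{prop:chi}
Let $\chi\ge3$. If the pairs of nonzero weight inside each feasible hypothesis form a $\chi$-colorable graph, then $\LP\le\big(2\alpha\ln\chi+O(\ln\ln\chi)\big)\OPT$.
\end{proposition}
\begin{proof}
Let $g$ be in the support of an optimal $\gamma$. No split of $g$ increases the gain. Hence all $\deg_g(d)$ are nonnegative, and the left side of Eq~\ref{eq:signs} is at most $v(g)$ for all signs. By the quoted theorem and semidefinite duality, there are numbers $\mu_d\ge0$ with $\sum_d\mu_d\le C\ln\chi\cdot v(g)$ such that, for arbitrary vectors $x_d$,
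\[
\sum_{\{d,d'\}\subseteq g}w_{dd'}\langle x_d,x_{d'}\rangle\le\sum_{d\in g}\mu_d\|x_d\|^2 .
\]
Identify the colors with unit vectors whose pairwise inner products are $-1/(\chi-1)$. Given $T\subseteq g$, let $x_d$ be the color of $d$ if $d\in T$, and zero otherwise. We get $v(T)\ge-(\chi-1)\sum_{d\in T}\mu_d$. By Eq~\ref{eq:remove}, the penalties $\Xi_{dg}=\deg_g(d)+(\chi-1)\mu_d$ are $O(\chi\ln\chi)$-admissible. Now apply Proposition~\ref{prop:round}.
\end{proof}

Thus the gap is bounded whenever the chromatic number is, however large the hypotheses are. Section~\ref{sec:gap} shows that the constant $2\alpha$ is optimal.

\subsection{Numerical Example}\label{sec:example}

Let $g$ consist of two halves of $55$ observations each, with weight $1$ across the halves and $-1$ within each half. A subset with $a$ and $b$ observations from the two halves has gain $(a+b-(a-b)^2)/2$, so $v(g)=55$. Removing either half lowers the gain by $1540$. Any penalties satisfying Eq~\ref{eq:old} therefore sum to at least $3080=56\,v(g)$.

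Removing any $\tau$ observations lowers the gain by at most $\tau(\tau+1)/2$, and discarding $g$ loses only $55$. Hence the uniform penalty $5.5$ is admissible, with total $11\,v(g)$. For halves of size $k/2$ the two ratios grow like $k$ and $\sqrt k$. This difference is what halves the leading constant from $2\alpha$ to $\alpha$.

\section{Matching Lower Bounds}\label{sec:lower}

Alg~\ref{alg:round} keeps a fraction $x$ of a hypothesis and earns a fraction $x^2$ of its gain. We now build instances in which essentially nothing else is possible. Section~\ref{sec:encode} reduces the task to bounding a sum of squares over a packing polytope. Section~\ref{sec:tail} proves the tail estimate that produces $\alpha$, and Section~\ref{sec:gadget} turns it into a small system of packing constraints. Sections~\ref{sec:gap} and~\ref{sec:hard} deduce the integrality gap and the hardness.

Throughout, $V>0$ is a small parameter, and the gap will be about $1/V$. We write $[D]=\{1,\dots,D\}$.

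\subsection{Encoding a Set System by Pairwise Weights}\label{sec:encode}

A \emph{set system} has $H$ \emph{templates} $j$, each of which uses a nonempty set $K_j$ of \emph{resources}. Suppose that $|K_j|\le R$ and that each resource is used by at most $F$ templates. We ignore unused resources, so there are at most $RH$ resources. A vector $x\ge0$ indexed by templates is \emph{feasible} if $\sum_{j:r\in K_j}x_j\le1$ for each resource $r$. Let $Q$ be the maximum of $\sum_jx_j^2$ over feasible $x$.

\begin{claim}\label{cl:encode}
Fix $0<V\le1$. Given a set system and an integer $1\le t\le H$, one can construct in polynomial time an entity resolution instance with the following properties, for an integer $N=O(RH/(V^3t))$.
\begin{enumerate}
\item[(a)] There are at most $HN(R+1)$ observations, and neighborhoods have size at most $FN(R+1)$. The pairs of nonzero weight form a $2N$-colorable graph.
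\item[(b)] Every feasible $x$ satisfies $\LP\ge\sum_jx_j$. If $x$ is also binary, then $\OPT\ge\sum_jx_j$.
\item[(c)] If $Q\le(V+2V^2)t$, then $\OPT\le(V+6V^2)t$.
\end{enumerate}
\end{claim}
\begin{proof}
Let $M=\lceil1/V\rceil+1$ and $N=\lceil2M^3RH/t\rceil$. Create disjoint groups of $N$ observations: a group $P_j$ for each template and a group $B_r$ for each resource. Let $g_j=P_j\cup\bigcup_{r\in K_j}B_r$. Block every pair that is not contained in some $g_j$. Give the other pairs the weights
\[
w_{dd'}=\frac2{N^2}\times
\begin{cases}
1-M|K_j|&\text{if } d,d'\in P_j,\\
-M&\text{if } d,d'\in B_r,\\
M&\text{if } d\in P_j,\ d'\in B_r,\\
0&\text{if } d\in B_r,\ d'\in B_{r'},\ r\ne r'.
\end{cases}
\]
Each $g_j$ has size at most $N(R+1)$, and each observation lies in at most $F$ of these sets. Color every $P_j$ with one set of $N$ colors and every $B_r$ with another. This proves (a).

A hypothesis that meets no $P_j$ has gain at most zero. A hypothesis $g$ that meets $P_j$ is contained in $g_j$. For such $g$ put $a=|g\cap P_j|/N$ and $b_r=|g\cap B_r|/N$. Counting pairs gives
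\begin{equation}\label{eq:encode}
v(g)=a^2-M\sum_{r\in K_j}(a-b_r)^2+\frac1N\Big((M|K_j|-1)a+M\sum_{r\in K_j}b_r\Big).
\end{equation}
In particular $v(g_j)\ge1$. A feasible $x$ has $x_j\le1$, because $K_j$ is nonempty. So $\gamma_{g_j}=x_j$ is feasible for Eq~\ref{eq:lp}, which proves (b).

For (c), take any packing and drop the hypotheses that meet no $P_j$. By disjointness, the last terms of Eq~\ref{eq:encode} sum over the packing to at most $2MRH/N\le V^2t$. Let $z(g)$ be the smallest of $a$ and the $b_r$ with $r\in K_j$. By Cauchy--Schwarz,
\[
a^2\le\frac{M}{M-1}z(g)^2+M\big(a-z(g)\big)^2.
\]
Since $(a-z(g))^2\le\sum_r(a-b_r)^2$, the first two terms of Eq~\ref{eq:encode} total at most $(1+V)z(g)^2$.

Let $x_j$ be the sum of $z(g)$ over the hypotheses of the packing that meet $P_j$. These hypotheses contain at least $Nx_j$ members of $B_r$ for every $r\in K_j$. By disjointness $x$ is feasible, and so $\sum_gz(g)^2\le\sum_jx_j^2\le Q$. We conclude that
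\[
\OPT\le(1+V)Q+V^2t\le(V+6V^2)t.\qedhere
\]
\end{proof}

Scaling all weights changes no ratio, so these instances can be given weights of the form $2p-1$ with $p\in[0,1]$. The blocked pairs can also be given a large negative weight without changing $\OPT$ or $\LP$.

\subsection{A Lower Bound on the Probability of Overload}\label{sec:tail}

The next claim is a converse to the exponential moment bound in Proposition~\ref{prop:round}. Its proof uses Cram\'er's change of measure.

\begin{claim}\label{cl:tail}
For every $\epsilon>0$ the following holds for all sufficiently small $V$. Let $Y_1,\dots,Y_A$ be any number of independent random variables in $[0,1]$, with $\E Y_a^2\le V^3$ for all $a$ and $\sum_a\E Y_a^2\ge V$. Then
\[
\Pr\Big[\sum_aY_a>1\Big]\ge\exp\Big(-\frac{1+\epsilon}{2\alpha V}\Big).
\]
\end{claim}
\begin{proof}
Fix $\eta\in(0,1/4]$ with $(1+2\eta)^2/(1-\eta)^2<1+\epsilon$. Let $h=\eta^2/4$ and $J=\lceil1/h\rceil$. All smallness conditions on $V$ below depend only on $\epsilon$ and $\eta$.

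\emph{Case 1: $\sum_a\Pr[Y_a>h]\ge\eta V$.} Each term is at most $V^3/h^2\le\eta V/(2J)$. We can therefore greedily form $J$ disjoint groups of indices, in each of which these probabilities sum to a number in $[\eta V/(2J),\eta V/J]$. A given group contains a variable exceeding $h$ with probability at least $1-e^{-\eta V/(2J)}\ge\eta V/(4J)$. If all groups do, the sum exceeds $Jh\ge1$. This has probability at least $(\eta V/(4J))^J$, which is polynomial in $V$ and exceeds the claimed bound for small $V$.

\emph{Case 2: $\sum_a\Pr[Y_a>h]<\eta V$.} Let $Z_a=Y_a$ if $Y_a\le h$, and $Z_a=0$ otherwise. Let $Z=\sum_aZ_a$. It suffices to bound $\Pr[Z>1]$ from below. Note that $\sum_a\E Z_a^2\ge(1-\eta)V$.

The variance of $Z$ is at most $h\,\E Z$. If $\E Z\ge1+\eta$, Chebyshev's inequality gives
\[
\Pr[Z\le1]\le\frac{h\,\E Z}{(\E Z-1)^2}\le\frac{h(1+\eta)}{\eta^2}\le\frac12,
\]
and we are done. So assume that $\E Z<1+\eta$.

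Let $\Lambda(\lambda)=\ln\E e^{\lambda Z}$. By Eq~\ref{eq:alpha}, $e^x\ge1+\alpha x^2/2$ for all $x\ge0$. For $0\le\lambda\le2/V$ we have $\alpha\lambda^2\E Z_a^2/2\le2\alpha V\le\eta$. Since $\ln(1+x)\ge(1-\eta)x$ on $[0,\eta]$, it follows that for these $\lambda$,
\[
\Lambda(\lambda)\ge\sum_a\ln\Big(1+\frac\alpha2\lambda^2\,\E Z_a^2\Big)\ge c\lambda^2,\qquad\text{where } c=\frac\alpha2(1-\eta)^2V.
\]
The function $\Lambda$ is convex and $\Lambda(0)=0$. Hence $\Lambda'(2/V)\ge2c/V=\alpha(1-\eta)^2>1+\eta$. As $\Lambda'(0)=\E Z<1+\eta$, some $\lambda\in(0,2/V)$ has $\Lambda'(\lambda)=1+\eta$.

Consider the probability measure with density $e^{\lambda Z-\Lambda(\lambda)}$. Under it the $Z_a$ remain independent and lie in $[0,h]$. Thus $Z$ has mean $1+\eta$ and variance at most $h(1+\eta)$, and the event $1<Z<1+2\eta$ has probability at least $1/2$. Returning to the original measure,
\[
\Pr[Z>1]\ge\frac12e^{\Lambda(\lambda)-(1+2\eta)\lambda}\ge\frac12e^{c\lambda^2-(1+2\eta)\lambda}\ge\frac12\exp\Big(-\frac{(1+2\eta)^2}{2\alpha(1-\eta)^2V}\Big).
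\]
By the choice of $\eta$, this exceeds the claimed bound for small $V$.
\end{proof}

\subsection{A Small System of Packing Constraints}\label{sec:gadget}

For a nonnegative $D\times A$ matrix $y$, let $q_a(y)=\frac1D\sum_{i}y_{ia}^2$. Call column $a$ \emph{light} if $q_a(y)\le V^3$, and \emph{heavy} otherwise. A map $\sigma:[A]\to[D]$ picks one entry from each column. We say that $y$ \emph{obeys} $\sigma$ if $\sum_ay_{\sigma(a)a}\le1$.

\begin{claim}\label{cl:gadget}
Let $\epsilon$ and $V$ be as in Claim~\ref{cl:tail}, and let $D,A\le V^{-O(1)}$. There is a family $\cS$ of maps $[A]\to[D]$ that contains the constant maps, has size
\begin{equation}\label{eq:size}
|\cS|\le V^{-O(1)}\exp\Big(\frac{1+\epsilon}{2\alpha V}\Big),
\end{equation}
and has the following property. Every nonnegative $y$ that obeys all maps in $\cS$ satisfies
\[
\sum_{a\text{ light}}q_a(y)\le V+V^2.
\]
\end{claim}
\begin{proof}
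Let $G=\lceil2A/V^2\rceil$, and let $\delta$ be the lower bound in Claim~\ref{cl:tail}. Call a matrix $z$ \emph{forbidden} if its entries lie in $\{0,1/G,\dots,1\}$, all its columns are light, and $\sum_aq_a(z)\ge V$.

For uniformly random $\sigma$, the variables $z_{\sigma(a)a}$ are independent with second moments $q_a(z)$. By Claim~\ref{cl:tail}, a forbidden $z$ obeys $\sigma$ with probability at most $1-\delta$. There are at most $(G+1)^{DA}$ forbidden matrices. By a union bound, some family of at most $\lceil(1+DA\ln(G+1))/\delta\rceil$ maps is such that no forbidden matrix obeys them all. Adding the $D$ constant maps gives $\cS$, and Eq~\ref{eq:size} holds.

Suppose $y$ obeys all maps in $\cS$. The constant maps force its entries to be at most $1$. Obtain $z$ by zeroing the heavy columns of $y$ and rounding the other entries down to multiples of $1/G$. Then $z$ obeys all maps in $\cS$ and has only light columns, so $\sum_aq_a(z)<V$. Rounding lowered each light $q_a$ by at most $2/G$, and hence their sum by at most $V^2$.
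\end{proof}

\subsection{The Integrality Gap}\label{sec:gap}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Fix $\epsilon>0$, let $n$ be large, and set $V=(1+2\epsilon)/(\alpha\ln n)$. Take $\cS$ from Claim~\ref{cl:gadget} with $D=A=\lceil V^{-3}\rceil$. The templates are the pairs $(i,a)\in[D]\times[D]$. There are two kinds of resource.
\begin{itemize}
\item For each $\sigma\in\cS$, one resource is used by the templates $(\sigma(a),a)$ with $a\in[D]$.
\item For each $a\in[D]$, one resource is used by the templates $(i,a)$ with $i\in[D]$.
\end{itemize}
Apply Claim~\ref{cl:encode} with $t=D$, $H=D^2$ and $R=|\cS|+1$.

Every resource is used by exactly $D$ templates. The constant vector $1/D$ is therefore feasible, and $\LP\ge D$. A single template shows that $\OPT\ge1$.

Now let $x$ be any feasible vector, viewed as a matrix. The second kind of resource gives $q_a(x)\le1/D\le V^3$, so all columns are light. The first kind says that $x$ obeys all maps in $\cS$. Hence $\sum_{i,a}x_{ia}^2=D\sum_aq_a(x)\le(V+V^2)D$. Claim~\ref{cl:encode}(c) yields
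\[
\frac{\LP}{\OPT}\ge\frac1{V+6V^2}=\frac{\alpha\ln n}{(1+2\epsilon)(1+6V)}.
\]
By Claim~\ref{cl:encode}(a) and Eq~\ref{eq:size}, the number of observations is at most
\begin{equation}\label{eq:count}
V^{-O(1)}|\cS|^2\le(\ln n)^{O(1)}\,n^{(1+\epsilon)/(1+2\epsilon)},
\end{equation}
which is at most $n$ for large $n$. Since $\epsilon$ is arbitrary, the result follows.
\end{proof}

The graph of nonzero weights in this instance has chromatic number at most $2N\le V^{-O(1)}|\cS|$. Choosing $V=(1+2\epsilon)/(2\alpha\ln\chi)$ instead shows that the constant $2\alpha$ in Proposition~\ref{prop:chi} is optimal. Moreover, neither the constant $2\alpha$ in Proposition~\ref{prop:round} nor the exponent $1/2$ in Proposition~\ref{prop:xi} can be lowered, since either improvement would contradict Theorem~\ref{thm:main}(2).

\subsection{Hardness of Approximation}\label{sec:hard}

A Label Cover instance consists of a bipartite graph with sides $U$ and $U'$, label sets $[L]$ and $[A]$, and a map $\pi_{uu'}:[L]\to[A]$ on each edge. A labeling $\ell$ satisfies the edge $uu'$ if $\pi_{uu'}(\ell(u))=\ell(u')$. We use the following consequence of the PCP theorem \citep{almss} and parallel repetition \citep{raz}, applied to the regular formulas of \citet{feige}.

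\begin{quote}
For every $\delta\in(0,1/2)$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a fraction $\delta$ of them. This holds for simple biregular graphs whose degrees and label set sizes depend only on $\delta$ and are at most $\delta^{-O(1)}$.
\end{quote}

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
Fix $\epsilon>0$ and a large constant $\Delta$. Set $V=(1+2\epsilon)/(\alpha\ln\Delta)$, and take a Label Cover instance with $\delta=V^5$. Let $D$ be the degree on the side $U'$, and number the neighbors of each $u'\in U'$ from $1$ to $D$. Take $\cS$ from Claim~\ref{cl:gadget}. It depends only on $\epsilon$ and $\Delta$, so it is a fixed part of the reduction.

\emph{Construction.} The templates are the pairs $(u,\ell)\in U\times[L]$, and the resources are the pairs $(u',\sigma)\in U'\times\cS$. Template $(u,\ell)$ uses resource $(u',\sigma)$ if $u$ is adjacent to $u'$ and its number among the neighbors of $u'$ is $\sigma(\pi_{uu'}(\ell))$. Every template uses some resource, because $\cS$ contains the constant maps.

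Apply Claim~\ref{cl:encode} with $t=|U|$. Here $H/t=L$, $F\le DL$ and $R\le V^{-O(1)}|\cS|$. Neighborhoods therefore have size at most $V^{-O(1)}|\cS|^2$. As in Eq~\ref{eq:count}, this is at most $\Delta$.

\emph{Completeness.} Suppose the labeling $\ell$ satisfies all edges, and choose the $t$ templates $(u,\ell(u))$. Among these, resource $(u',\sigma)$ is used only by the template of neighbor number $\sigma(\ell(u'))$. By Claim~\ref{cl:encode}(b), $\OPT\ge t$.

\emph{Soundness.} Suppose every labeling satisfies at most a fraction $V^5$ of the edges. Let $x$ be feasible. For $u'\in U'$ with neighbors $u_1,\dots,u_D$, define the matrix
\[
y^{u'}_{ia}=\sum_{\ell:\ \pi_{u_iu'}(\ell)=a}x_{u_i\ell}.
\]
The constraint of resource $(u',\sigma)$ says exactly that $y^{u'}$ obeys $\sigma$. The constant maps give $\sum_\ell x_{u\ell}\le1$ for every $u$. Hence $\sum_aq_a(y^{u'})\le1$, and $y^{u'}$ has at most $V^{-3}$ heavy columns.

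Label the vertices independently at random. Give $u$ each label $\ell$ with probability at least $x_{u\ell}$. Give $u'$ a uniformly random heavy column of $y^{u'}$, or any label if there is none. The edge $u_iu'$ is then satisfied with probability at least $V^3\sum_{a\text{ heavy}}y^{u'}_{ia}$. Average over the edges and use that the entries of $y^{u'}$ lie in $[0,1]$. With $u'$ uniform in $U'$, we get
\[
V^5\ge V^3\,\E_{u'}\sum_{a\text{ heavy}}q_a(y^{u'}).
\]
So the heavy columns contribute at most $V^2$ on average. By Claim~\ref{cl:gadget}, the light columns contribute at most $V+V^2$.

For each edge $u_iu'$ we have $\sum_\ell x_{u_i\ell}^2\le\sum_a(y^{u'}_{ia})^2$. Averaging over the edges of the biregular graph gives
\[
\frac1t\sum_{u,\ell}x_{u\ell}^2\le\E_{u'}\sum_aq_a(y^{u'})\le V+2V^2.
\]
By Claim~\ref{cl:encode}(c), $\OPT\le(V+6V^2)t$.

The two cases differ by a factor of at least $\alpha\ln\Delta/((1+2\epsilon)(1+6V))$. Since $\epsilon$ is arbitrary, the result follows.
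\end{proof}

\section{Conclusions}\label{sec:conc}

We have shown that the integrality gap of the set-packing relaxation of entity resolution, and the best ratio achievable in polynomial time for fixed $k$ unless P $=$ NP, are both $(\alpha+o(1))\ln k$. The upper bound comes from the penalties of flexible dual optimal inequalities, once they allow a hypothesis to be discarded.

These are asymptotic worst-case statements. For small $k$ the matching bound is better, and we make no claim about the number of CG iterations. The results also need the gain to be purely pairwise. To see this, give each set $K_j$ of an arbitrary set system a private observation, join it with weight $1$ to each element of $K_j$, and charge $|K_j|-1$ for using it. Give the pairs within each $K_j$ weight $0$ and block all others. Only complete sets then have positive gain, so a charge on single observations brings back general set packing and its linear gap.

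\section*{Appendix}

In this appendix we compare Eq~\ref{eq:lp} with edge relaxations, and restate our result for cooperative games. An edge relaxation has a variable $f_{dd'}\in[0,1]$ for each pair, fixed to zero on blocked pairs. The cycle inequalities reduce to $f_{d_1d_3}+f_{d_2d_3}-f_{d_1d_2}\le1$. The odd wheel inequality with center $d$ and rim $d_1,\dots,d_h$, where $h\ge3$ is odd and $d_{h+1}=d_1$, is
\[
\sum_{i=1}^h\big(f_{dd_i}-f_{d_id_{i+1}}\big)\le\frac{h-1}2.
\]

\subsection*{Cycle and Odd Wheel Inequalities Have a Linear Gap}

\citet{lwsy} show that $f_{dd'}=\sum_{g\supseteq\{d,d'\}}\gamma_g$ satisfies all these inequalities, and leave open whether Eq~\ref{eq:lp} can be strictly tighter. An elementary example shows that it can.

\begin{claim}
For every $\Delta\ge2$ there is an instance with neighborhoods of size at most $\Delta$ and $\OPT=\LP=1$, on which the cycle and odd wheel relaxation has value at least $(\Delta-1)/3$.
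\end{claim}
\begin{proof}
Take a star with $\Delta-1$ edges of weight $1$, and block all pairs of leaves. Every hypothesis of positive gain is an edge containing the center, so $\OPT=\LP=1$. Set $f=1/3$ on the edges of the star. The left side of each cycle inequality is at most $2/3$, and that of each odd wheel inequality is at most $h/3\le(h-1)/2$.
\end{proof}

\subsection*{Set Packing Approximately Satisfies All Valid Inequalities}

Let $\sum a_{dd'}f_{dd'}\le b$ be any inequality that is valid for all partitions into parts of size at most $k$. Apply Theorem~\ref{thm:main}(1) with weights $a$. It shows that every feasible solution of Eq~\ref{eq:lp} supported on hypotheses of size at most $k$ satisfies
\[
\sum a_{dd'}f_{dd'}\le(\alpha+o(1))\ln k\cdot b .
\]
By Theorem~\ref{thm:main}(2), this factor is asymptotically optimal.

\subsection*{The Cost of Stability of Weighted Graph Games}

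Without blocking, Eq~\ref{eq:dual} is the least total payment to the observations under which every coalition receives at least its gain. The ratio $\LP/\OPT$ is thus the multiplicative cost of stability \citep{cos} of the weighted graph game with coalition structures. Theorem~\ref{thm:main} shows that its worst case over games with $n$ players is $(\alpha+o(1))\ln n$.

\end{document}
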